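\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\hull}{\operatorname{hull}}
\newcommand{\conic}{\operatorname{conic}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Least trimmed squares: optimality of the conic relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
G\'omez and Neto bound the regularized least trimmed squares problem by sharing the ridge term among the observations and convexifying one observation at a time. We ask how much of the loss, relative to convexifying all observations jointly, can be recovered in polynomial time. In the worst case none of it can, unless $\mathrm{P}=\mathrm{NP}$. This holds gap by gap: from any instance, replicating observations and adding interaction features produces a family with the same conic bound on which that gap is NP-hard to reduce. We give two applications. The first is the exact ratio of outlier to inlier residuals at which the problem passes from polynomial solvability to having no nontrivial approximation. The second concerns residuals that are not separated, but have density $\theta$ near the trimming cutoff. The conic relaxation then certifies a gap of order $\theta^{-1}e^{-1/\theta}$, and improving on it by more than a factor $2+o(1)$ is NP-hard.
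\end{abstract}

\section{Introduction}\label{sec:intro}

Fitting a regularized linear model while discarding up to $k$ observations is the optimization problem
\begin{equation}\label{eq:lts}
\min_{x\in\R^n,\;z\in\{0,1\}^m}\; F(x,z):=x^\top Qx+\sum_{i=1}^m(1-z_i)\,r_i(x)^2\quad\text{s.t. }\one^\top z\le k,
\end{equation}
where $r_i(x)=y_i-a_i^\top x$ is the residual of observation $(a_i,y_i)$ and $Q\succ0$. Ridge regularization is the case $Q=\lambda I$. Exact methods for \eqref{eq:lts} depend on lower bounds that are cheap to compute. This paper studies how good such bounds can be.

\subsection{Lower bounds for least trimmed squares}

Problem \eqref{eq:lts} is the regularized form of the \emph{least trimmed squares} (LTS) estimator \cite{R84}. It is usually attacked by C-steps \cite{RV06}, which alternately update $x$ and $z$ and give no lower bound. G\'omez and Neto \cite{GN} showed that a single term $(1-z_i)r_i(x)^2$ has a trivial convex envelope, but that the term has a useful envelope once it is given a share of $x^\top Qx$. Optimizing the shares yields their relaxation \texttt{conic+}. It solves most of their synthetic instances at the root node, and leaves large gaps on much smaller real ones.

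The relaxation never convexifies two observations together. One might therefore expect that convexifying pairs or triples, or using a level of the moment hierarchy, would improve its guarantees. We show that no polynomial-time method does.

\subsection{Contributions, outline and notation}

Let $\kappa>0$ satisfy $A^\top A\preceq\kappa Q$, where $A$ has rows $a_i^\top$. We prove three results.

\emph{Every gap is NP-hard} (Theorem~\ref{thm:main}). Take any instance on which \texttt{conic+} has value $c$ and the convex hull of the whole objective gives the bound $s$. Among the \emph{lifts} of this instance, all of which have the same responses, the same $\kappa$ and the same conic bound, it is NP-hard to distinguish optimal value at most $c+\delta$ from at least $s-\delta$. For penalized LTS, $s$ is the optimal value itself.

\emph{An all-or-nothing threshold} (Theorem~\ref{thm:sep}). If at the optimum the discarded residuals are more than $1+\kappa$ times the retained ones, then the relaxation solves \eqref{eq:lts}. If they are only at least $1+\kappa$ times the retained ones, then it is NP-hard to beat the approximation ratio of the estimator $x=0$.

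\emph{An exponential law} (Theorem~\ref{thm:margin}). Suppose the residuals of a fixed point of the C-step have density at most $\theta$ near the cutoff, in the sense of \eqref{eq:regular}. As $\theta\to0$, the smallest relative gap that can always be certified in polynomial time is between $1-o(1)$ and $2+o(1)$ times $(\kappa/\theta)e^{-1/\theta}$, unless $\mathrm{P}=\mathrm{NP}$. The certificate is an explicit feasible point of \texttt{conic+} and is checked with one Cholesky factorization.

In \S\ref{sec:review} we recall the relaxation and discuss earlier work. In \S\ref{sec:convex} we describe the relaxation in terms of moments, and in \S\ref{sec:hard} we prove the main theorem. The applications are in \S\ref{sec:apps}, and \S\ref{sec:concl} concludes.

\textbf{Notation.} We write $[n]=\{1,\dots,n\}$, $s_+=\max\{s,0\}$ and $\langle Q,S\rangle=\operatorname{tr}(QS)$. The average over a finite index $j$ is $\E_j$. An \emph{instance} $\I=(A,y,Q,k)$ has rational data and an integer budget $0<k<m$. We set $h=m-k$ and write $\opt(\I)$ for the value of \eqref{eq:lts}. We say that it is \emph{NP-hard to distinguish} (a) from (b) if some polynomial-time map sends satisfiable 3SAT formulas to inputs satisfying (a) and unsatisfiable ones to inputs satisfying (b).

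\section{Review of relaxations and hardness results}\label{sec:review}

Let $\mathcal Z=\{z\in[0,1]^m:\one^\top z\le k\}$. The relaxation \texttt{conic+} of \cite{GN} is
\[
\max_{d}\ \min_{x,\,w,\,z\in\mathcal Z}\ x^\top Qx+\sum_i\big(r_i(x)+w_i\big)^2-\sum_i d_iw_i^2+\sum_i d_i\frac{w_i^2}{z_i},
\]
where $d\ge0$ must keep the sum of the first three terms convex. The inner minimum is concave in $d$, so we may assume $0<d_i<1$ if we replace the maximum with a supremum. Put $\eta_i=d_i/(1-d_i)$. By a Schur complement, as in \cite[Proposition 3]{GN}, the feasible weights are
\[
\mathcal E=\Big\{\eta>0:\ \sum_i\eta_ia_ia_i^\top\preceq Q\Big\}.
\]
Minimizing over $w$, we find that the bound is
\begin{gather*}
\conic(\I)=\sup_{\eta\in\mathcal E}\ \min_{x\in\R^n,\,z\in\mathcal Z}\Phi_\eta(x,z),\qquad
\Phi_\eta(x,z)=x^\top Qx+\sum_i\phi_{\eta_i}(r_i(x),z_i),
\end{gather*}
where, for scalar arguments,
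\begin{equation}\label{eq:phi}
\phi_\eta(r,z)=\frac{\eta(1-z)r^2}{\eta+z}=\frac{\eta(1+\eta)r^2}{\eta+z}-\eta r^2 .
\end{equation}
The second form shows that $\Phi_\eta$ is convex for $\eta\in\mathcal E$. The first shows that it equals $F$ when $z$ is binary.

The ideal counterpart of this bound convexifies all observations at once. Let $\hull(\I)$ be the minimum of $t$ over the points with $\one^\top z\le k$ in the convex hull of $\{(x,z,t):z\in\{0,1\}^m,\ t\ge F(x,z)\}$. After minimizing over $x$ for each binary $z$ this is a linear program, and duality gives
\begin{equation}\label{eq:hull}
\hull(\I)=\max_{\beta\ge0}\Big(\min_x f_\beta(x)-\beta k\Big),\qquad f_\beta(x)=x^\top Qx+\sum_i\min\{r_i(x)^2,\beta\}.
\end{equation}
We have $\conic(\I)\le\hull(\I)\le\opt(\I)$. Minimizing $f_\beta$ for a given $\beta$ is the \emph{penalized} LTS problem.

The bound $\conic(\I)$ is an optimal perspective relaxation \cite{FG06,ZSL14,DCL15}, a construction known to be equivalent to Shor's semidefinite relaxation \cite{HGA22}. Meng et al.\ \cite{MGM26} and Xu et al.\ \cite{XFGK26} add optimality conditions to formulations of penalized LTS, and obtain branch-and-bound trees of polynomial size when $n$ is fixed. The inequalities of \cite{MGM26} do not change the root bound.

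Without regularization, LTS is NP-hard \cite{B05}, and it and its variants are hard to approximate \cite{M14,ATYC22,PSZ22}. These results do not locate the limit of approximability for a given amount of regularization. Lin et al.\ \cite{LMW26} prove a barrier in terms of the condition number for sparse least squares. It concerns the excess sparsity of the output and rests on a small-set expansion hypothesis.

The model for our main theorem is Raghavendra's theorem \cite{Ra08}, which turns each gap of a semidefinite relaxation of a constraint satisfaction problem into a reduction from unique games. It applies to finite domains and constraints of bounded arity, so it does not cover \eqref{eq:lts}. We use instead the method of Guruswami et al.\ \cite{GRSW16}, in the form given by Bri\"et et al.\ \cite{BRS17}, who encode smooth label cover in a subspace and apply a central limit theorem. Those papers design a test for each norm problem they treat. What we add is that a solution of \texttt{conic+} on an arbitrary instance is itself such a test, and that the resulting reduction preserves the conic bound.

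\section{Convexification results}\label{sec:convex}

\subsection{The relaxation in terms of moments}

We first write the semidefinite dual of the problem of choosing $\eta$ in closed form.

\begin{proposition}\label{prop:dual}
The bound $\conic(\I)$ is the minimum over $x\in\R^n$, $z\in\mathcal Z$ and $S\succeq0$ of
\begin{equation}\label{eq:dual}
x^\top Qx+\langle Q,S\rangle+\sum_{i=1}^m\Big(\sqrt{1-z_i}\,|r_i(x)|-\sqrt{z_i\,a_i^\top Sa_i}\Big)_+^2 .
\end{equation}
\end{proposition}
\begin{proof}
The function $\Phi_\eta(x,z)$ is continuous, concave in $\eta\in\mathcal E$ and convex in $(x,z)$. Since $\Phi_\eta(x,z)\ge x^\top Qx$ and $\Phi_\eta(0,z)\le\|y\|^2$, we may restrict $x$ to a compact ellipsoid and exchange $\sup$ and $\min$ by Sion's theorem. For fixed $(x,z)$, the supremum over $\mathcal E$ is finite and satisfies Slater's condition. It therefore equals
\[
\min_{S\succeq0}\ x^\top Qx+\langle Q,S\rangle+\sum_i\sup_{\eta_i>0}\big(\phi_{\eta_i}(r_i(x),z_i)-\eta_i\,a_i^\top Sa_i\big).
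\]
For scalars $r$, $z\in[0,1]$ and $v\ge0$,
\[
\phi_\eta(r,z)-\eta v=(1-z)r^2+zv-\Big[\frac{z(1-z)r^2}{\eta+z}+(\eta+z)v\Big].
\]
The infimum of the bracket over $\eta>0$ is $2|r|\sqrt{z(1-z)v}$ if $(1-z)r^2\ge zv$, and is $(1-z)r^2+zv$ otherwise. This gives \eqref{eq:dual}.
\end{proof}

Formula \eqref{eq:dual} has a probabilistic meaning. A \emph{profile} of $\I$ consists of $x\in\R^n$, $L\in\R^{n\times n}$ and random variables $\xi_i\in\mathbb Q^n$ and $Z_i\in\{0,1\}$, $i\in[m]$, on a finite set $\Omega$ with the uniform measure, such that
\[
\E\xi_i=0,\qquad \E\xi_i\xi_i^\top=I,\qquad \sum_i\E Z_i\le k .
\]
Its \emph{cost} is
\[
x^\top Qx+\langle Q,LL^\top\rangle+\sum_i\E\big[(1-Z_i)\,r_i(x+L\xi_i)^2\big].
\]
Thus each observation chooses its own distribution for the regression coefficients, and the observations agree only on the mean and the covariance.

\begin{proposition}\label{prop:profile}
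For every $\delta>0$ there is a profile of cost at most $\conic(\I)+\delta$.
\end{proposition}
\begin{proof}
By continuity, there is a point $(x,z,S)$ whose value in \eqref{eq:dual} is at most $\conic(\I)+\delta/2$ and for which $z\in\mathcal Z\cap(0,1)^m$ is rational. Let $L=S^{1/2}$.

\paragraph{$\bullet$ Real values} Fix $i$ and let $Z_i=1$ with probability $z_i$. Write $La_i=se$ with $s\ge0$ and $\|e\|=1$. Choose $c$ to minimize $|r_i(x)-sc|$ subject to $c^2\le z_i/(1-z_i)$. Let $W=c$ when $Z_i=0$, and let $W=-c(1-z_i)/z_i\pm c'$ with a fair sign when $Z_i=1$. Then $\E W=0$ and $\E W^2=c^2(1-z_i)/z_i+z_ic'^2$, which equals $1$ for a suitable $c'$. Let $\xi_i$ be $We$ plus a combination, with independent fair signs, of an orthonormal basis of $e^\perp$. Then $\xi_i$ has mean $0$ and covariance $I$. Its contribution to the cost is $(1-z_i)(r_i(x)-sc)^2$, which is the $i$th term of \eqref{eq:dual}.

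\paragraph{$\bullet$ Rational values} Move the finitely many values of $\xi_i$ to nearby rational points, recenter them, and shrink them slightly by a rational factor. The covariance $C$ is then rational, close to $I$, and satisfies $C\prec I$. An $LDL^\top$ factorization and the four-square theorem give $I-C=\sum_lw_lw_l^\top$ with rational $w_l$. Adding $\sum_l\pm w_l$ with independent fair signs restores the covariance $I$. The total change in $\xi_i$ can be made arbitrarily small in mean square, so we can keep the increase in cost below $\delta/2$. All probabilities are rational, so all variables can be realized on one finite uniform space.
\end{proof}

\subsection{Lifts}

Let $u_{ij}\in\mathbb Q^N$, for $i\in[m]$ and $j\in[M]$, satisfy
\begin{equation}\label{eq:lift}
\E_ju_{ij}=0,\qquad \E_ju_{ij}u_{ij}^\top\preceq I\qquad\text{for all }i\in[m].
\end{equation}
The associated \emph{lift} $\I'$ of $\I$ has the $mM$ observations $(a_{ij},y_i)$ with $a_{ij}=(1,u_{ij})\otimes a_i$. Its regularization matrix is $M(I\otimes Q)$ and its budget is $kM$. In statistical terms, we replicate each observation and add the interactions of its features with centered covariates $u$.

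We divide all objective values and bounds of a lift by $M$. Writing its coefficients as $(x,X)$ with $X\in\R^{n\times N}$, the objective becomes
\[
x^\top Qx+\langle Q,XX^\top\rangle+\sum_i\E_j\,(1-z_{ij})\,r_i(x+Xu_{ij})^2 .
\]
By \eqref{eq:lift},
\begin{equation}\label{eq:gram}
\E_j\,a_{ij}a_{ij}^\top\preceq I\otimes a_ia_i^\top .
\end{equation}
Hence lifting preserves the inequality $A^\top A\preceq\kappa Q$. It also preserves the fraction $k/m$, the distribution of the responses, and the property that $Q$ is a multiple of the identity.

\begin{proposition}\label{prop:invariant}
Every lift $\I'$ of $\I$ satisfies $\conic(\I')=\conic(\I)$.
\end{proposition}
\begin{proof}
A point $(x,z,S)$ of \eqref{eq:dual} gives a point of the same value for $\I'$: take $X=0$ and $z_{ij}=z_i$, and pad $S$ with zeros. Thus $\conic(\I')\le\conic(\I)$.

Conversely, let $\eta\in\mathcal E$. The weights $\eta_{ij}=\eta_i$ are feasible for $\I'$ by \eqref{eq:gram}. Given a relaxed solution of $\I'$, put $z_i=\E_jz_{ij}$, so that $z\in\mathcal Z$. The function $\phi_{\eta_i}(r,z)+\eta_ir^2$ is convex by \eqref{eq:phi}. Jensen's inequality and \eqref{eq:lift} give
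\[
\E_j\,\phi_{\eta_i}\big(r_i(x+Xu_{ij}),z_{ij}\big)\ge\phi_{\eta_i}(r_i(x),z_i)-\eta_i\,a_i^\top XX^\top a_i .
\]
The relaxed objective of $\I'$ is therefore at least
\[
\Phi_\eta(x,z)+\Big\langle Q-\sum_i\eta_ia_ia_i^\top,\ XX^\top\Big\rangle\ge\Phi_\eta(x,z).\qedhere
\]
\end{proof}

\section{Hardness results}\label{sec:hard}

\begin{theorem}\label{thm:main}
Fix an instance $\I$ and $\delta>0$. Given a lift $\I'$ of $\I$, it is NP-hard to distinguish
\[
\text{(a)}\ \ \opt(\I')\le\conic(\I)+\delta\qquad\text{from}\qquad\text{(b)}\ \ \hull(\I')\ge\hull(\I)-\delta .
\]
\end{theorem}

The idea is to give each observation many independent copies of its variable $\xi_i$ as covariates. A solution that uses just one copy reproduces the profile. A solution that spreads its weight over many copies looks Gaussian to every observation. Gaussians with the same mean and covariance coincide, so such a solution is only an average of solutions of $\I$. A subspace that is hard to analyze decides which kind of solution is available.

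\subsection{A subspace from label cover}

The following is contained in the arguments of \cite{GRSW16} and \cite[\S3]{BRS17}. We include their proof for completeness. For $f\in\R^{V\times[R]}$, let $f_v=(f_{vl})_{l\in[R]}$.

\begin{proposition}\label{prop:subspace}
For every $\varepsilon\in(0,1)$ there is an integer $R$ with the following property. Given a finite set $V$ and integer equations defining a subspace $\mathcal H\subseteq\R^{V\times[R]}$, it is NP-hard to distinguish
\begin{itemize}
\item[(a)] there is $f\in\mathcal H$ such that every $f_v$ is a standard basis vector, from
\item[(b)] every $f\in\mathcal H$ satisfies $\E_v\|f_v\|_\infty\le\varepsilon\,(\E_v\|f_v\|_2^2)^{1/2}$.
\end{itemize}
\end{proposition}
\begin{proof}
A label cover instance is a regular graph $(V,E)$ with a map $\pi_{ev}:[R]\to[R']$ for each edge $e$ and each endpoint $v$ of $e$. A labeling $\ell:V\to[R]$ satisfies $e=vw$ if $\pi_{ev}(\ell(v))=\pi_{ew}(\ell(w))$. We use the following result of \cite{GRSW16}, as stated in \cite[Theorem 2.1]{BRS17}. For $\zeta,\gamma>0$ there are integers $R,R'$, and an integer $b$ depending only on $\zeta$, such that it is NP-hard to distinguish instances in which some labeling satisfies all edges from those in which every labeling satisfies less than a fraction $\zeta$. The instances can be assumed to have three properties:
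\begin{itemize}
\item every fiber of every $\pi_{ev}$ has at most $b$ elements;
\item for each $v$ and $l\ne l'$, at most a fraction $\gamma$ of the edges $e$ at $v$ have $\pi_{ev}(l)=\pi_{ev}(l')$;
\item any $\alpha|V|$ vertices span at least $\alpha^2|E|/2$ edges.
\end{itemize}
Take $\zeta=\varepsilon^{12}/2^{26}$, then $s=4096\,b^2/\varepsilon^4$ and $\gamma=\varepsilon^4/(64s^2)$. Define $\mathcal H$ by
\[
\sum_{l\in\pi_{ev}^{-1}(p)}f_{vl}=\sum_{l\in\pi_{ew}^{-1}(p)}f_{wl}\qquad\text{for all }e=vw\in E,\ p\in[R'].
\]
A labeling that satisfies all edges gives (a).

Suppose (b) fails for some $f$ with $\E_v\|f_v\|_2^2=1$. Let $V_0$ be the set of vertices with $\|f_v\|_\infty\ge\varepsilon/4$ and $\|f_v\|_2\le4/\varepsilon$. The other vertices contribute at most $\varepsilon/2$ to $\E_v\|f_v\|_\infty$. By Cauchy--Schwarz, $|V_0|\ge\varepsilon^2|V|/4$, so $V_0$ spans at least $\varepsilon^4|E|/32$ edges. For $v\in V_0$ let
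\[
B_v=\{l:|f_{vl}|\ge\varepsilon/(16b)\},\qquad C_v=\{l:|f_{vl}|\ge\varepsilon/8\}.
\]
Then $|B_v|\le s$ and $1\le|C_v|\le2^{10}/\varepsilon^4$. At most $\gamma s^2|E|$ edges have an endpoint $v\in V_0$ at which $\pi_{ev}$ is not injective on $B_v$. At least $\varepsilon^4|E|/64$ edges inside $V_0$ remain.

Let $e=vw$ be one of them, and let $|f_{vl}|\ge\varepsilon/4$. The other labels in the fiber of $l$ are outside $B_v$, so the sum of $f_v$ over that fiber has absolute value at least $3\varepsilon/16$. The same holds for the corresponding fiber at $w$. That fiber has at most one label in $B_w$, and its other labels contribute at most $\varepsilon/16$. It therefore meets $C_w$. Labeling each $v\in V_0$ uniformly from $C_v$ thus satisfies, in expectation, a fraction at least $(\varepsilon^4/64)(\varepsilon^4/2^{10})^2=\zeta$ of the edges.
\end{proof}

\subsection{The reduction}

We use the mean central limit theorem \cite{G10}. If $W_l$ are independent and centered, $\sigma^2=\sum_l\E W_l^2>0$, $G\sim\mathcal N(0,\sigma^2)$ and $g$ is $1$-Lipschitz, then
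\begin{equation}\label{eq:clt}
\Big|\E g\Big(\sum_lW_l\Big)-\E g(G)\Big|\le\frac{\sum_l\E|W_l|^3}{\sigma^2}\le\max_l\sup|W_l| .
\end{equation}
If $\sigma=0$, the left side is zero.

\begin{proposition}\label{prop:reduction}
Fix an instance $\I$, a profile of cost $c$, and $\delta>0$. Given a lift $\I'$ of $\I$, it is NP-hard to distinguish
\begin{itemize}
\item[(a)] $\I'$ has a feasible solution of value $c$ in which, for each $i$, the residual and indicator of a random copy of observation $i$ are distributed as $(r_i(x+L\xi_i),Z_i)$, from
\item[(b)] $\hull(\I')\ge\hull(\I)-\delta$.
\end{itemize}
\end{proposition}
\begin{proof}
Let $\beta$ attain the maximum in \eqref{eq:hull}. Put
\[
K=2\sqrt\beta\sum_i\|a_i\|\max_\Omega\|\xi_i\|,\qquad D=\|y\|/\sqrt{\lambda_{\min}(Q)},
\]
and apply Proposition~\ref{prop:subspace} with $\varepsilon$ so small that $Kn^2D\varepsilon\le\delta$.

\paragraph{$\bullet$ Construction} Index the copies by $j=(v,\omega)\in V\times\Omega^R$. Let $\tilde u_{ij}\in\R^{V\times[R]}\otimes\R^n$ have block $(v,l)$ equal to $\xi_i(\omega_l)$ for each $l\in[R]$, and all other blocks zero. Then $\E_j\tilde u_{ij}=0$ and $\E_j\tilde u_{ij}\tilde u_{ij}^\top=I/|V|$. Let $P$ be the orthogonal projector onto $\mathcal H\otimes\R^n$. Define $u_{ij}$ by stacking $|V|$ copies of $P\tilde u_{ij}$; the stacking avoids an irrational scaling factor. The matrix $\E_ju_{ij}u_{ij}^\top=(\one\one^\top/|V|)\otimes P$ is an orthogonal projector, so \eqref{eq:lift} holds. Since $P$ is rational and $|\Omega|^R$ is a constant, the lift can be written down in polynomial time.

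Split a coefficient matrix as $X=(X^1,\dots,X^{|V|})$ according to the stacking, and put $Y=(X^1+\dots+X^{|V|})P$. Let $Y_{vl}\in\R^{n\times n}$ be the blocks of $Y$. Then
\begin{equation}\label{eq:Xu}
Xu_{ij}=\sum_{l\in[R]}Y_{vl}\,\xi_i(\omega_l)\qquad\text{for }j=(v,\omega).
\end{equation}

\paragraph{$\bullet$ Case (a)} Let $f\in\mathcal H$ have $f_v=e_{\ell(v)}$ for all $v$. The matrix $Y$ with blocks $Y_{vl}=f_{vl}L$ satisfies $YP=Y$, so it arises from $X^1=\dots=X^{|V|}=Y/|V|$. For this choice $XX^\top=LL^\top$ and $Xu_{ij}=L\xi_i(\omega_{\ell(v)})$. Take $x$ from the profile and $z_{ij}=Z_i(\omega_{\ell(v)})$. This solution has the stated distribution and value $c$, and it discards $M\sum_i\E Z_i\le kM$ observations.

\paragraph{$\bullet$ Case (b)} Let $g(r)=\min\{r^2,\beta\}$, which is $2\sqrt\beta$-Lipschitz. Let $(x,X)$ minimize the penalized objective of the lift,
\[
f'_\beta(x,X)=x^\top Qx+\langle Q,XX^\top\rangle+\sum_i\E_j\,g\big(r_i(x+Xu_{ij})\big).
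\]
Comparing with $(0,0)$ gives $\operatorname{tr}XX^\top\le D^2$. Put $S_v=\sum_lY_{vl}Y_{vl}^\top$. Taking second moments in \eqref{eq:Xu} and using \eqref{eq:lift}, we get $\E_vS_v\preceq XX^\top$. In particular, $\E_v\sum_l\|Y_{vl}\|_F^2\le D^2$.

For each position $(p,q)$, the vector with entries $(Y_{vl})_{pq}$ lies in $\mathcal H$, because $Y=YP$. Applying Proposition~\ref{prop:subspace}(b) to these $n^2$ vectors gives
\begin{equation}\label{eq:spread}
\E_v\max_l\|Y_{vl}\|_F\le n^2D\varepsilon .
\end{equation}
Now let $G_v\sim\mathcal N(0,S_v)$. The sum $\sum_la_i^\top Y_{vl}\xi_i(\omega_l)$ has independent centered terms and the same variance as $a_i^\top G_v$. Hence, by \eqref{eq:clt},
\[
\sum_i\E_\omega\,g\big(r_i(x+Xu_{i,(v,\omega)})\big)\ge\sum_i\E\,g\big(r_i(x+G_v)\big)-K\max_l\|Y_{vl}\|_F .
\]
The vector $G_v$ is the same for every $i$, and $\E(x+G_v)^\top Q(x+G_v)=x^\top Qx+\langle Q,S_v\rangle$. Averaging over $v$ and using \eqref{eq:spread}, we obtain
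\[
f'_\beta(x,X)\ge\E_v\,\E f_\beta(x+G_v)-\delta\ge\min f_\beta-\delta .
\]
Subtracting $\beta k$ and applying \eqref{eq:hull} to both instances proves (b).
\end{proof}

Theorem~\ref{thm:main} follows by applying Proposition~\ref{prop:reduction} to the profile of Proposition~\ref{prop:profile}.

\begin{remark}
Let $\mathcal C$ be any class of instances closed under lifts, and let $\rho$ be the largest number in $[0,1]$ such that $\conic\ge\rho\cdot\hull$ on $\mathcal C$. If $\rho'>\rho$, no polynomial-time algorithm returns a number between $\rho'\cdot\hull$ and $\opt$ on all of $\mathcal C$, unless $\mathrm{P}=\mathrm{NP}$. Indeed, choose $\I\in\mathcal C$ and $\delta$ with $\conic(\I)+\delta<\rho'(\hull(\I)-\delta)$. The algorithm would then separate the two cases of Theorem~\ref{thm:main}.
\end{remark}

\begin{remark}\label{rem:pen}
For penalized LTS, drop the budget and add $\beta\one^\top z$ to every objective. The proofs above are unchanged, with the given $\beta$ in place of the optimal multiplier. In this setting $\hull=\opt$, so every integrality gap of \texttt{conic+} is an NP-hard gap.
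\end{remark}

\section{Application to two classes of instances}\label{sec:apps}

Theorem~\ref{thm:main} reduces questions of approximability to questions about one relaxation. We first derive a lower bound on that relaxation and a family of instances on which it is weak. Throughout, $\kappa>0$ is a fixed rational number.

\subsection{A certificate}

By \eqref{eq:phi} and the arithmetic-geometric mean inequality, for every $s\in\R$,
\begin{equation}\label{eq:tangent}
\phi_\eta(r,z)\ge2sr-\frac{s^2(\eta+z)}{\eta(1+\eta)}-\eta r^2 .
\end{equation}
The choices $s=(1+\eta)\bar r$ and $s=\eta\bar r$ give, for any $\bar r\in\R$,
\begin{align}
\phi_\eta(r,z)&\ge\bar r^2+2\bar r(r-\bar r)-\eta(r-\bar r)^2-(1+1/\eta)\,\bar r^2z,\label{eq:in}\\
\phi_\eta(r,z)&\ge-\eta(r-\bar r)^2+\frac{\bar r^2}{1+1/\eta}\,(1-z).\label{eq:out}
\end{align}
A \emph{fitted solution} is a pair $(\bar x,\bar z)$ such that $\bar z$ is binary, $\one^\top\bar z=k$, and $\bar x$ minimizes $F(\cdot,\bar z)$. We write $\bar F$ for its value, $\bar r_i$ for its residuals, and $\mathcal R$ and $\mathcal D$ for its retained and discarded observations.

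\begin{proposition}\label{prop:cut}
For a fitted solution and any $\eta\in\mathcal E$, $x\in\R^n$ and $z\in\mathcal Z$,
\[
\Phi_\eta(x,z)\ge\bar F-\sum_{i\in\mathcal R}(1+1/\eta_i)\,\bar r_i^2z_i+\sum_{i\in\mathcal D}\frac{\bar r_i^2}{1+1/\eta_i}(1-z_i).
\]
Moreover, $\sum_{i\in\mathcal R}z_i\le\sum_{i\in\mathcal D}(1-z_i)$.
\end{proposition}
\begin{proof}
Use \eqref{eq:in} on $\mathcal R$ and \eqref{eq:out} on $\mathcal D$. With $e=x-\bar x$, the terms that do not involve $z$ or $1-z$ add up to
\[
\bar F+2e^\top\Big(Q\bar x-\sum_{i\in\mathcal R}\bar r_ia_i\Big)+e^\top\Big(Q-\sum_i\eta_ia_ia_i^\top\Big)e .
\]
The linear term vanishes because $\bar x$ minimizes $F(\cdot,\bar z)$, and the quadratic term is nonnegative. The last claim restates $\one^\top z\le k=|\mathcal D|$.
\end{proof}

\subsection{Instances with one feature}

For rationals $0<\rho<\sigma$ and an integer $J\ge1$, the \emph{cloud} $C_J(\rho,\sigma)$ is the following set of observations with $n=1$. For each level $j\in[J]$, put $q_j=2^{J+j}$ and $p_j=1/(1+q_j^2)$. For each sign, include $1/p_j$ copies of
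\[
a=\pm(\sigma-\rho)\,p_jq_j,\qquad y=\sigma-(\sigma-\rho)\,p_j .
\]
The features are spread over geometric scales, so a single coefficient can fit only a few levels while a profile fits all of them. Spreading over scales is a familiar device in gap constructions for quadratic programs \cite{AMMN06}.

\begin{proposition}\label{prop:cloud}
The cloud $C_J(\rho,\sigma)$ has the following properties.
\begin{itemize}
\item[(i)] $\sum_ia_i=\sum_ia_iy_i=0$ and $J(\sigma-\rho)^2\le\sum_ia_i^2\le2J(\sigma-\rho)^2$.
\item[(ii)] There are variables $(\xi_i,Z_i)$ as in a profile, with $\sum_i\E(1-Z_i)=2J$, such that $r_i(\xi_i)=\rho$ when $Z_i=0$ and $r_i(\xi_i)=\sigma$ when $Z_i=1$.
\item[(iii)] If $0<\beta<\sigma^2$, there is $C$ independent of $J$ such that, for all large $J$ and all $x\in\R$, $\sum_i(\beta-r_i(x)^2)_+\le Cx^2$.
\end{itemize}
\end{proposition}
\begin{proof}
We use $p_jq_j^2=1-p_j$ throughout. Level $j$ contributes $2(\sigma-\rho)^2(1-p_j)$ to $\sum_ia_i^2$. Together with the symmetry of the signs, this gives (i).

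For (ii), take an observation at level $j$ with positive feature. Let $(\xi_i,Z_i)$ be $(q_j,0)$ with probability $p_j$, and $(-1/q_j,1)$ otherwise. For a negative feature, change the sign of $\xi_i$. Then $\xi_i$ has mean $0$ and variance $1$, and the residuals are as stated.

For (iii), put $b=(\sigma-\sqrt\beta)/2$. For large $J$, all responses lie in $[\sqrt\beta+b,\sigma]$. A nonzero term therefore requires $b\le|a_ix|\le2\sigma$. Since $p_{j+1}q_{j+1}\le\frac23p_jq_j$, this happens on at most $1+\log_{3/2}(2\sigma/b)$ levels. The squared features on one level sum to at most $2\sigma^2$, so each such level has at most $2\sigma^2x^2/b^2$ observations. Each contributes at most $\beta$.
\end{proof}

Part (iii) will bound $\hull$ from below through the identity, valid for $n=1$ and $Q=\lambda$,
\begin{equation}\label{eq:lagr}
f_\beta(x)-\beta k=\beta h+\lambda x^2-\sum_i\big(\beta-r_i(x)^2\big)_+ .
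\end{equation}

\subsection{Separated outliers}

Call an instance \emph{separated} if it has an optimal fitted solution with
\[
\min_{i\in\mathcal D}|\bar r_i|\ \ge\ (1+\kappa)\max_{i\in\mathcal R}|\bar r_i| ,
\]
and \emph{strictly separated} if it has one for which the inequality is strict. Part (ii) below is the analogue for LTS of the exactness condition of Pilanci et al.\ \cite{PWE15} for sparse regression. The main point is part (iii).

\begin{theorem}\label{thm:sep}
Consider instances with $A^\top A\preceq\kappa Q$.
\begin{itemize}
\item[(i)] Setting $x=0$ and retaining the $h$ smallest $|y_i|$ gives a solution of value at most $(1+\kappa)\conic(\I)$.
\item[(ii)] On strictly separated instances, the relaxation with $\eta_i=1/\kappa$ is exact and yields an optimal solution in polynomial time.
\item[(iii)] Let $\delta>0$. Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm finds a solution of value at most $(1+\kappa-\delta)\opt(\I)$ on all separated instances, even if $Q$ is a multiple of the identity.
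\end{itemize}
\end{theorem}
\begin{proof}
The weights $\eta_i=1/\kappa$ belong to $\mathcal E$, and we use them in all three parts.

\paragraph{$\bullet$ Approximation} Apply \eqref{eq:out} to every observation with $\bar r=y_i$. This gives $\Phi_\eta(x,z)\ge\sum_i(1-z_i)y_i^2/(1+\kappa)$. Minimizing over $z\in\mathcal Z$ proves (i).

\paragraph{$\bullet$ Exactness} Strict separation means that
\[
\nu:=\min_{i\in\mathcal D}\frac{\bar r_i^2}{1+\kappa}-(1+\kappa)\max_{i\in\mathcal R}\bar r_i^2>0 .
\]
By Proposition~\ref{prop:cut},
\[
\Phi_\eta(x,z)\ge\bar F+\nu\sum_{i\in\mathcal D}(1-z_i)\ge\bar F+\tfrac\nu2\|z-\bar z\|_1 .
\]
Thus the relaxation is exact. Since $\bar x$ solves a rational linear system, the bit length of $\nu$ is bounded by a polynomial in the input size. The ellipsoid method therefore finds in polynomial time a relaxed solution of value less than $\bar F+\nu/4$. Rounding its indicators gives $\bar z$.

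\paragraph{$\bullet$ Hardness} Put $\sigma=1+\kappa$. Let $\I$ be the cloud $C_J(1,\sigma)$ with $h=2J$ and $Q=\lambda=\sum_ia_i^2/\kappa$. Then $\kappa J\le\lambda\le\kappa h$. With $x=0$ and $L=1$, Proposition~\ref{prop:cloud}(ii) gives a profile of cost $c=h+\lambda\le\sigma h$. For any fixed $0<\beta<\sigma^2$ and large $J$, Proposition~\ref{prop:cloud}(iii) and \eqref{eq:lagr} give $\hull(\I)\ge\beta h$.

We claim that $\conic(\I)\ge c$. With $s=\sigma/\kappa$, inequality \eqref{eq:tangent} reads
\[
\phi_{1/\kappa}(r,z)\ge r+(r-1)(\sigma-r)/\kappa-\sigma z .
\]
Sum this over the observations and add $\lambda x^2$. All terms in $x$ cancel, by Proposition~\ref{prop:cloud}(i) and the choice of $\lambda$. Since $(y_i-1)(\sigma-y_i)=a_i^2$ and $\sum_iy_i=\sigma m-\kappa h$, we get
\[
\Phi_\eta(x,z)\ge\sigma m-\kappa h+\lambda-\sigma k=h+\lambda=c .
\]

Now apply Proposition~\ref{prop:reduction} to this profile, with a small tolerance $\delta'$. In case (a), the solution of value $c$ is optimal, because $\conic(\I')=\conic(\I)\ge c$ by Proposition~\ref{prop:invariant}. It discards exactly $kM$ observations. Its retained residuals equal $1$ and its discarded residuals equal $1+\kappa$, so $\I'$ is separated. In case (b), every solution has value at least $\beta h-\delta'$. This exceeds $(\sigma-\delta)c$ when $\beta$ is close to $\sigma^2$ and $\delta'$ is small. An algorithm as in (iii), stopped at its time bound, would tell the two cases apart.
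\end{proof}

\subsection{Outliers that are not separated}

When the residuals have no gap, what matters is how many of them lie near the cutoff. A fitted solution is a \emph{fixed point} of the C-step, with cutoff $\tau>0$, if $|\bar r_i|\le\tau$ on $\mathcal R$ and $|\bar r_i|\ge\tau$ on $\mathcal D$. Define the \emph{margin} $t_i\in[0,\infty]$ of observation $i$ by
\[
1+t_i=\max\{\bar r_i^2/\tau^2,\ \tau^2/\bar r_i^2\}.
\]

\begin{proposition}\label{prop:cert}
Let $0<\Delta<1$. If a fixed point satisfies
\begin{equation}\label{eq:cert}
(1+\Delta)\sum_i\frac{a_ia_i^\top}{t_i+\Delta}\prec Q,
\end{equation}
then $\conic(\I)\ge\frac{1-\Delta}{1+\Delta}\,\bar F$.
\end{proposition}
\begin{proof}
Take $\eta_i=(1+\Delta)/(t_i+\Delta)$ when $\bar r_i\neq0$. When $\bar r_i=0$, take $\eta_i>0$ small enough that $\eta\in\mathcal E$. Put $\mu=\tau^2/(1+\Delta)$. For nonzero residuals we have $1+1/\eta_i=(1+t_i+2\Delta)/(1+\Delta)$. It follows that
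\[
(1+1/\eta_i)\,\bar r_i^2\le\mu+\frac{2\Delta}{1+\Delta}\bar r_i^2\quad(i\in\mathcal R),\qquad\frac{\bar r_i^2}{1+1/\eta_i}\ge\mu\quad(i\in\mathcal D).
\]
In Proposition~\ref{prop:cut}, the terms in $\mu$ have a nonnegative sum. The remaining loss is at most $\frac{2\Delta}{1+\Delta}\sum_{i\in\mathcal R}\bar r_i^2\le\frac{2\Delta}{1+\Delta}\bar F$.
\end{proof}

Condition \eqref{eq:cert} can be checked in $O(mn^2+n^3)$ arithmetic operations, without solving a semidefinite program. To measure its strength, fix a rational $\theta>0$ and call a fixed point \emph{regular} if
\begin{equation}\label{eq:regular}
\sum_{i:\,t_i\le t}a_ia_i^\top\preceq\min\{\theta t,\kappa\}\,Q\qquad\text{for all }t\in[0,\infty].
\end{equation}
Thus $\theta$ bounds the density of the observations near the cutoff, measured against the regularizer. Let
\[
\Lambda(\Delta)=\theta\ln\Big(1+\frac{\kappa}{\theta\Delta}\Big).
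\]

\begin{theorem}\label{thm:margin}
Let $0<\Delta<1$.
\begin{itemize}
\item[(i)] If $(1+\Delta)\Lambda(\Delta)<1$, then every regular fixed point satisfies $\conic(\I)\ge\frac{1-\Delta}{1+\Delta}\bar F$.
\item[(ii)] Let $(1-\Delta)\Lambda(\Delta)>1$ and $\delta>0$. Given an instance $\I$ together with a regular fixed point, it is NP-hard to distinguish $\opt(\I)\le(1-\Delta)\bar F$ from $\opt(\I)\ge(1-\delta)\bar F$.
\end{itemize}
In particular, fix $\kappa$ and $c>0$, and let $\Delta=c\,(\kappa/\theta)e^{-1/\theta}$. For all small $\theta$, part (i) applies if $c>1$ and part (ii) applies if $c<1$.
\end{theorem}
\begin{proof}
The last statement holds because $\Lambda(\Delta)=1-\theta\ln c+o(\theta)$ and $\Delta=o(\theta)$.

\paragraph{$\bullet$ Certificate} By \eqref{eq:regular},
\[
\sum_i\frac{a_ia_i^\top}{t_i+\Delta}=\int_0^\infty\frac{\sum_{i:\,t_i\le t}a_ia_i^\top}{(t+\Delta)^2}\,dt\preceq Q\int_0^\infty\frac{\min\{\theta t,\kappa\}}{(t+\Delta)^2}\,dt=\Lambda(\Delta)\,Q .
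\]
Part (i) now follows from Proposition~\ref{prop:cert}.

\paragraph{$\bullet$ Construction} By increasing $\Delta$ slightly we may assume that it is rational. Put $\mu=1-\Delta$. For an integer $H$, let $w=\kappa/(\theta H)$, and for $l\in[H]$ choose rationals $\sigma_l>1$ with $lw<\sigma_l^2-1<(l+1)w$. The sums $\theta w\sum_l(\sigma_l^2-\mu)^{-1}$ converge to $\theta\int_0^{\kappa/\theta}dt/(t+\Delta)=\Lambda(\Delta)$. We can therefore fix $H$ such that
\begin{equation}\label{eq:riemann}
\mu\theta w\sum_{l=1}^H\frac1{\sigma_l^2-\mu}>1 .
\end{equation}
Put $\rho_l=\mu/\sigma_l$, and choose a positive integer $B$ such that every $n_l=B/(\sigma_l-\rho_l)^2$ is an integer. The instance $\I_0$ consists of $n_l$ copies of $C_J(\rho_l,\sigma_l)$ for each $l$, together with $h=2J\sum_ln_l$ copies of the observation $(a,y)=(0,1)$. It has $k=m-h$ and $Q=\lambda=2JB/(\theta w)$. We take $J$ large.

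\paragraph{$\bullet$ The fixed point} Set $\bar x=0$ and retain the copies of $(0,1)$. For large $J$, this is a fixed point with $\tau=1$ and $\bar F=h$, and all observations in clouds of type $l$ have margin greater than $lw$. Their squared features sum to at most $2JB=\theta w\lambda$. Hence \eqref{eq:regular} holds. In any lift of $\I_0$, zero coefficients give a fixed point with the same value and margins, and it is regular by \eqref{eq:gram}.

\paragraph{$\bullet$ The gap} Since $\lambda\to\infty$ with $J$ while the $n_l$ stay fixed, Proposition~\ref{prop:cloud}(iii) and \eqref{eq:lagr} with $\beta=1$ give $\hull(\I_0)\ge h$ for large $J$. Consider the profile with $x=0$ and $L=1$ that follows Proposition~\ref{prop:cloud}(ii) on the clouds. For each copy of $(0,1)$, let $Z_i=1$ and let $\xi_i$ be a fair sign. This profile retains $h$ observations in expectation. As $n_l(\mu-\rho_l^2)=B\mu/(\sigma_l^2-\mu)$, its cost is
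\[
\lambda+2J\sum_ln_l\rho_l^2=\mu h+\lambda\Big(1-\mu\theta w\sum_l\frac1{\sigma_l^2-\mu}\Big)<(1-\Delta)h,
\]
by \eqref{eq:riemann}. Proposition~\ref{prop:reduction}, with tolerance $\delta h$, proves (ii).
\end{proof}

\begin{remark}
For very small $t$, condition \eqref{eq:regular} is governed by single observations and may be restrictive. If it is imposed only for $t\ge\Delta$, the integral in the proof of (i) grows by at most $\theta(1-\ln2)$. The certificate then works for every $c>e/2$, so only the constant changes.
\end{remark}

\begin{remark}
The hard instances of this section discard most of their observations. This is inessential. Adding copies of $(0,0)$ without changing $k$ affects none of the values, nor separation or regularity, and makes $k/m$ as small as desired.
\end{remark}

\section{Conclusions}\label{sec:concl}

Sharing the ridge term among the observations forces them to agree on the mean and covariance of the regression coefficients. We showed that, on any class closed under lifts, no further agreement can be guaranteed in polynomial time unless $\mathrm{P}=\mathrm{NP}$. Gap examples with a single feature thus become hardness proofs. They give the exact separation threshold $1+\kappa$, and the certifiable gap for unseparated data up to an asymptotic factor of two.

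These are worst-case statements in which the number of features grows, and stronger relaxations can still help on particular datasets or in fixed dimension. For the budgeted problem, Theorem~\ref{thm:main} does not address the difference between $\hull$ and $\opt$. We also leave open the exact constant in Theorem~\ref{thm:margin}, and whether the conic bound remains optimal for random designs.

\end{document}
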